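\documentclass[aps,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\parskip=\medskipamount
\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{{\cal H}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{On random super trees at a multicritical edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tridiagonal model of a $\beta$-ensemble is the transfer matrix of a random super tree. We find its scaling limit at a multicritical edge. Let $\beta>0$, and let the potential be a polynomial whose equilibrium measure has one cut and is regular except at the right edge, where the density vanishes with exponent $l+\frac12$, $l=2,4,\dots$ We prove that the top eigenvalues converge to the spectrum of a random operator $-d^2/dx^2+u(x)$ on the half-line, whose law depends only on $\beta$ and $l$. The law of $u$ is a Gibbs measure for a higher Korteweg--de Vries Hamiltonian with a linear source. It is singled out by the asymptotics $l(l+1)/x^2$ at the origin and ${\rm const}\cdot x^{1/(l+1)}$ at infinity, and $u$ has $l-1$ continuous derivatives. This disproves the white-noise limit conjectured by Krishnapur, Rider and Vir\'ag, already for the law of the largest eigenvalue.
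\end{abstract}

\maketitle

\section{Introduction}

Paths on a rooted tree whose branching depends only on the generation are counted by powers of a tridiagonal matrix. Gorsky, Nechaev and Valov \cite{gnv} studied such ``super trees'' with linearly varying branching. They recognized the transfer matrix as the average of the Dumitriu--Edelman model \cite{de} of the Gaussian ensemble, and observed that this mean tree already carries the Airy scaling with exponent $\frac13$. They asked which trees correspond to other potentials, and how the picture is connected with integrable structures and with Schr\"odinger potentials of the form $x^{2m}+l(l+1)/x^2$.

At an ordinary spectral edge the random tree is well understood. The mean tree gives the potential $x$, the fluctuations of the branchings add white noise, and the resulting stochastic Airy operator has the Tracy--Widom spectrum \cite{es,rrv}. Krishnapur, Rider and Vir\'ag \cite{krv} obtained the same operator for uniformly convex polynomial potentials. See \cite{bey,bfg} for other proofs of edge universality, and \cite{kwak} for the operator limit of Wigner matrices.

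New behavior is possible at multicritical edges, where the density vanishes with exponent $l+\frac12$ for an even $l\ge2$. For $\beta=2$ these edges are described by the Painlev\'e I hierarchy \cite{bb,cv,cik}. For general $\beta$, fluctuations of linear statistics were studied in \cite{bls}, but we know of no earlier proof that an edge limit exists. It was conjectured in \cite{krv} that the limit is the operator
\be
-\frac{d^2}{dx^2}+x^{\frac1{l+1}}+\frac{2}{\sqrt\beta}\,x^{-\frac{l}{2l+2}}\,W'(x),
\label{conj}
\ee
where $W'$ is white noise.

We prove that the limit exists and is universal, for every $\beta>0$ and every even $l\ge2$, within the class of one-cut polynomial potentials with no other singular point. The limit is not \eq{conj}. Neighboring generations of the tree become strongly correlated, and the branchings converge to a differentiable random function. Its statistical weight is the exponential of the action whose Euler--Lagrange equation is the string equation of two-dimensional gravity \cite{gm}. The root of the tree produces the centrifugal barrier $l(l+1)/x^2$, and the exponent $\frac13$ is replaced by $\frac1{2l+3}$.

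A multicritical potential is not convex, so the method of \cite{krv} is unavailable. We show instead that a typical tree is an approximate energy minimizer on all small scales, and we classify the exact minimizers by sum rules. The link between sum rules and $\beta$-ensembles is due to \cite{gnr}. Gibbs measures for higher Korteweg--de Vries (KdV) integrals on a circle go back to \cite{zhidkov}.

Section II defines the model and states the theorems. Section III treats the energy of a tree and its minimizers. Section IV proves tightness of the branchings and identifies their limit points, and Section V shows that there is only one. Section VI deduces the statements on the spectrum.

\section{Random super trees from the $\beta$-ensemble}

\subsection{The transfer matrix}

Fix $\beta>0$ and a real polynomial $V$ of even degree with positive leading coefficient. Let $\lambda_1>\dots>\lambda_n$ have density proportional to
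$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,\exp\Big(-\frac{\beta n}2\sum_iV(\lambda_i)\Big).
$$

\noindent{\bf Assumption.} The equilibrium measure is $d\rho=\frac1{2\pi}h(\lambda)\sqrt{4-\lambda^2}\,d\lambda$ on $[-2,2]$. The polynomial $h$ is positive on $[-2,2)$, and $h(\lambda)\sim h_*(\lambda-2)^l$ as $\lambda\to2$, with $h_*>0$ and $l\ge2$ even. The effective potential $F(\lambda)=V(\lambda)-2\int\ln|\lambda-t|\,d\rho(t)-{\rm const}$, which vanishes on $[-2,2]$, is positive elsewhere.

An example with $l=2$ is $V=\frac{\lambda^4}{20}-\frac{4\lambda^3}{15}+\frac{\lambda^2}5+\frac{8\lambda}5$. As usual,
\be
V'(z)=h(z)\sqrt{z^2-4}+\frac2z+O(z^{-2}),\qquad z\to\infty .
\label{Vh}
\ee

Give the $\lambda_i$ Dirichlet$(\frac\beta2,\dots,\frac\beta2)$ weights, independent of their positions. Let $J$ be the Jacobi matrix with this spectral measure. Denote its diagonal entries by $a_j$ and its off-diagonal entries by $b_j=e^{s_j}$. By \cite{de,krv}, the variables $(a,s)$ have density proportional to $e^{-\beta n\cH/2}$, where
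\be
\cH=\Tr V(J)-2\sum_j\Big(1-\frac jn\Big)s_j .
\label{energy}
\ee
As in \cite{gnv}, $\sqrt n\,J$ is conjugate to the transfer matrix of a super tree with real branchings $nb_j^2$ and vertex weights $\sqrt n\,a_j$. Put
\be
N=(h_*n)^{\frac1{2l+3}},\qquad v_j=2-a_j-b_j-b_{j-1},\qquad u_n(j/N)=N^2v_j ,
\ee
with $b_0=b_n=0$, and interpolate $u_n$ linearly.

\subsection{The action and the results}

The Gelfand--Dickey polynomials $R_i[u]$ are defined by the formal identity
\be
(\zeta+u)P^2-\tfrac12PP''+\tfrac14P'^2=\zeta,\qquad P=\sum_{i\ge0}R_i\,(-\zeta)^{-i},\quad R_0=1 .
\label{GD}
\ee
We recall their standard properties \cite{gd}. One has $R_1=u/2$ and
\be
R_{i+1}'=-\tfrac14R_i'''+uR_i'+\tfrac12u'R_i .
\label{lenard}
\ee
For constant $u$, $R_i=c_iu^i$ with $c_i=4^{-i}\binom{2i}i$. Each $R_iR_m'$ is a total derivative. Finally, $R_{i+1}=\delta H_i/\delta u$ for a local functional $H_i$ with $H_i(0)=0$, the $i$-th KdV Hamiltonian. Here $H_0=\frac14\int u^2$ and
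$$
H_l=\int\Big[4^{-l-1}(u^{(l)})^2+U(u,\dots,u^{(l-1)})\Big]dx .
$$
The polynomial $U$ has only terms of degree at least three, and is homogeneous of order $2l+4$ when $u^{(i)}$ has order $i+2$. For instance, $H_2=\frac1{64}\int(u''^2+10uu'^2+5u^4)$.

Our action is
\be
S(u)=H_l(u)-\frac12\int_0^\infty x\,u(x)\,dx .
\label{action}
\ee
Only its increments are needed. Let ${\cal T}$ be the space of compactly supported $\varphi$ such that $\varphi^{(l-1)}$ is Lipschitz and $\varphi^{(l)}$ has bounded variation. For $u\in C^{l-1}$ and $\varphi\in{\cal T}$, define $\Delta S(u;\varphi)=S(u+\varphi)-S(u)$ by expanding the square and reading $\int u^{(l)}\varphi^{(l)}$ as $-\int u^{(l-1)}d\varphi^{(l)}$. Define $\Delta H_l$ likewise. Put
$$
\bar u(x)=\big(x/2c_{l+1}\big)^{1/(l+1)} .
$$

\noindent{\bf Theorem 1.} {\it For every $\beta>0$ and every even $l\ge2$ there is exactly one probability law on $C^{l-1}(0,\infty)$ with the following two properties.

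{\rm(G)} For every $\varphi\in{\cal T}$ supported in $(0,\infty)$ and every bounded measurable $f$,
$$
{\bf E}\,f(u+\varphi)={\bf E}\big[f(u)\,e^{-\frac\beta2\Delta S(u;-\varphi)}\big].
$$

{\rm(B)} Almost surely, for $0\le i\le l-1$,
$$
\Big(u-\frac{l(l+1)}{x^2}\Big)^{(i)}=o(x^{-2-i})\ \ (x\to0),\qquad (u-\bar u)^{(i)}=o(\bar u^{1+i/2})\ \ (x\to\infty).
$$}

By (B), the operator $-d^2/dx^2+u$ in $L^2(0,\infty)$, taken as the Friedrichs extension from $C_c^\infty$, has discrete spectrum $E_1<E_2<\cdots$.

\noindent{\bf Theorem 2.} {\it Let $\beta>0$ and let $V$ satisfy the Assumption. Then, jointly in law,
$$
u_n\to u\ \text{ locally uniformly on }(0,\infty),\qquad N^2(2-\lambda_i)\to E_i\quad(i=1,2,\dots),
$$
where $u$ has the law of Theorem 1. Moreover, for some $c,C>0$ and all $a\ge1$,
\be
{\bf P}(E_1<-a)\le Ce^{-ca^{l+1}} .
\label{tail}
\ee
Consequently no shift and positive rescaling of $E_1$ has the law of the lowest eigenvalue of \eq{conj}.}

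Potentials satisfying the Assumption exist for every even $l$: take $h=h_*(\lambda-2)^l$, normalized so that $\rho$ has mass one, and define $V$ by \eq{Vh}. We may therefore prove the existence part of Theorem 1 by taking a limit. Below, constants may depend on $V$ and $\beta$.

\section{Energy of a super tree}

\subsection{From the transfer matrix to the KdV Hamiltonian}

Let $J_0$ be the free matrix, $a_j=s_j=0$. For a two-sided Jacobi matrix that differs from $J_0$ in finitely many entries, put
$$
\Lambda=\Tr\big(V(J)-V(J_0)\big)-2\sum_js_j .
$$
This functional has finite range, so its increments under finitely supported changes are defined for every $J$. Away from the ends of the matrix,
\be
\Delta\cH=\Delta\Lambda+\frac2n\sum_jj\,\Delta s_j .
\label{incr}
\ee

We first separate the soft degree of freedom. Let $\nabla$ be the forward difference. Fix a finite-range convolution $D$ on $\Z$ that agrees with $\tanh(\frac14\frac d{dj})$ on polynomials of degree at most $2l+2$. Set
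\be
w_{2j}=e^{s_j-(Ds)_j},\qquad w_{2j+1}=e^{s_j+(Ds)_j},\qquad q_j=a_j+2-w_{2j-1}-w_{2j}.
\label{wq}
\ee
For the finite matrix we put $s_j=0$ in \eq{wq} when $j\le0$ or $j\ge n$. The change $(a,s)\mapsto(q,s)$ has Jacobian one.

Consider a sequence of matrices $J$, centers $j_0$ and lengths $L\to\infty$, and write $j=j_0+L\xi$. We say that $J$ {\it converges at $(j_0,L)$ to} $u\in C^{l-1}$ if, locally uniformly in $\xi$,
\be
-4L^{i+2}\nabla^is_j\to u^{(i)}(\xi)\quad(0\le i\le l-1),\qquad L^{l+1}q_j\to0 .
\label{conv}
\ee
Then also $L^2v_j\to u(\xi)$ and $L^{l+1}\nabla^ls_j\to0$. The {\it shift by $\varphi$ at $(j_0,L)$} adds $-\varphi(\xi)/4L^2$ to $s_j$ and leaves $q$ fixed.

Give $\nabla^is$ the {\it weight} $\min(i,l-1)+2$, and give $q$ the weight $l+1$. Translates have the same weights, and weights add in products.

\noindent{\bf Lemma 1.} {\it We have $\Lambda=Q+{\cal N}$, with the following properties.

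{\rm(a)} With $y=\nabla^{l-1}s$,
$$
Q=\tfrac12\langle\nabla y,B\nabla y\rangle+\langle\nabla y,\nabla Cq\rangle+\tfrac12\langle q,Aq\rangle .
$$
Here $A,B,C$ are finite-range convolutions and $C$ annihilates constants. As a form in $(\nabla y,q)$, $Q$ has a positive definite symbol at every frequency.

{\rm(b)} ${\cal N}$ is the sum of the translates of a local function. This function is a finite sum of monomials of weight at least $2l+4$, plus an entire function of $(s,q)$ vanishing to order $l+3$.

{\rm(c)} If $J$ converges at $(j_0,L)$ to $u$, then the shift by $\varphi\in{\cal T}$ satisfies $L^{2l+3}\Delta\Lambda\to h_*\Delta H_l(u;\varphi)$.}

\noindent{\it Proof. The gradient.} Take any bounded positive sequence $w_m$. Let $X$ be the Jacobi matrix with zero diagonal and $X_{m,m+1}=\sqrt{w_m}$. The restriction of $X^2-2$ to even sites is the matrix $J$ with $a_j=w_{2j-1}+w_{2j}-2$ and $b_j^2=w_{2j}w_{2j+1}$. For large $t=\sqrt{z+2}$ put $g_m=(t-X)^{-1}_{mm}$ and $f_m=\sqrt{w_m}\,(t-X)^{-1}_{m,m+1}$. The resolvent equation and the Wronskian formula give
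$$
tg_m=1+f_m+f_{m-1},\qquad w_mg_mg_{m+1}=f_m(1+f_m).
$$
Write $1+2f_m=\sqrt{(z+2)/(z-2)}\;\Pi_m$. Eliminating $g$, we get
\be
(z-2)(\Pi_m^2-1)=w_m(\Pi_m+\Pi_{m-1})(\Pi_m+\Pi_{m+1})-4\Pi_m^2 .
\label{dGD}
\ee
We have $(z-J)^{-1}_{jj}=g_{2j}/t$ and $\partial\,\Tr V(J)/\partial\ln w_m=\oint V'f_m\frac{dz}{2\pi i}$, the integral being over a large circle. Hence, by \eq{Vh},
\be
\frac{\partial\Lambda}{\partial a_j}=\frac12\oint h\,(\Pi_{2j-1}+\Pi_{2j})\frac{dz}{2\pi i},\qquad
\frac{\partial\Lambda}{\partial\ln w_m}=\frac12\oint(z+2)\,h\,\Pi_m\frac{dz}{2\pi i}.
\label{grad}
\ee

Now let $q=0$ and $s_j=-\eps^2u(\eps j)/4$ with $u$ smooth. By the choice of $D$, up to $O(\eps^{2l+5})$, $\ln w_m$ is $\eps^2$ times a smooth function of $\eps$ and $\eps m/2$. On smooth functions of $\eps m/2$ the right side of \eq{dGD} equals $\eps^2(\frac12\Pi\Pi''-\frac14\Pi'^2-u\Pi^2)+O(\eps^3)$. Comparing with \eq{GD}, we find by induction that the coefficient of $(z-2)^{-i}$ in $\Pi_m$ is $(-\eps^2)^iR_i[u]+O(\eps^{2i+1})+O(\eps^{2l+5})$. Since $h$ has a zero of order $l$, only $i\ge l+1$ contributes to \eq{grad}. In the variables $(s,q)$ we obtain
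\be
\frac{\partial\Lambda}{\partial q_j}=O(\eps^{2l+2}),\qquad
\frac{\partial\Lambda}{\partial s_j}=-4h_*\eps^{2l+2}R_{l+1}[u]+O(\eps^{2l+3}).
\label{order}
\ee

Expand these two local functions in the differences $\nabla^is$ at a single site, and give $\nabla^is$ the {\it order} $i+2$. The derivatives of $u$ at a point are arbitrary, so by \eq{order} all Taylor monomials have order at least $2l+2$. Therefore $\Lambda(s,0)=\sum_js_j\int_0^1\partial_{s_j}\Lambda(\tau s,0)\,d\tau$ has only monomials of order at least $2l+4$. The part of $\Lambda$ linear in $q$ consists of $q$ times monomials of order at least $2l+2$.

{\it Part (a).} Let $Q$ be the quadratic part of $\Lambda$. Its $ss$ and $sq$ terms contain at least $2l$ differences, which gives the stated form.

Linearize \eq{dGD} at $w=1$, with $\omega=\ln w$. In Fourier variables the variation of $\Pi$ is $2\hat\omega/(z-2\cos\theta)$. By \eq{grad}, the Hessian in $\omega$ has symbol $(2+2\cos\theta)h(2\cos\theta)$. Let $p_{2j}$ be the linear part of $a_j$, and let $p_{2j+1}=2s_j$. Then $p_m=\omega_{m-1}+\omega_m$, so
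$$
Q=\frac1{4\pi}\int_{-\pi}^{\pi}h(2\cos\theta)\,|\hat p(\theta)|^2d\theta .
$$
Sequences $p$ of this form are dense in $\ell^2$, so the formula holds for all $p$. For $|\theta|\le\pi/2$ we have
$$
|\hat p(\theta)-\hat p(\theta+\pi)|=4|\hat s(2\theta)|,\qquad \hat p(\theta+\pi)=\hat q(2\theta)+O(\theta^l)\,\hat s(2\theta),
$$
the latter by the choice of $D$. Also $h(2\cos\theta)\ge c\theta^{2l}$ and $h(-2\cos\theta)\ge c$. Hence $Q\ge c(\|\nabla^ls\|^2+\|q\|^2)$.

{\it Part (b).} Only the finitely many monomials of degrees $3,\dots,l+2$ need attention. One with at least two factors $q$ has weight at least $2(l+1)+2$. One with a single $q$ has weight at least $l+1+\min(2l+2,l+3)=2l+4$.

Consider a monomial without $q$. If one factor carries at least $l$ differences and all others at most $l-2$, sum by parts to move one difference off that factor. This preserves the order. When the process stops, either no factor has more than $l-1$ differences, so that the weight equals the order, or two factors have weight $l+1$. In both cases the weight is at least $2l+4$.

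{\it Part (c).} In $L^{2l+3}\Delta{\cal N}$, terms of weight above $2l+4$ tend to zero. So do terms containing $q$, or $\nabla^is$ with $i\ge l$. The remaining terms are Riemann sums. In $\Delta Q$ we sum by parts once, and note that the rescaled differences $\nabla^{l+1}\varphi$ converge weakly to $d\varphi^{(l)}$ with bounded total variation. The limit is thus the increment of a functional $\int[\,{\rm const}\cdot(u^{(l)})^2+\text{polynomial in }u,\dots,u^{(l-1)}]$. By \eq{order} its gradient on smooth $u$ is $h_*R_{l+1}$. Its increments therefore equal those of $h_*H_l$ for smooth $u$, and by continuity for $u\in C^{l-1}$. \done

\subsection{Minimizers on the lattice}

\noindent{\bf Lemma 2.} {\it Let $J$ be a two-sided Jacobi matrix with $a$ and $s$ bounded. If no finitely supported change decreases $\Lambda$, then $J=J_0$.}

\noindent{\it Proof.} For a half-line matrix with finitely many non-free entries, the sum rule \cite{npvy,gnr} reads
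\be
\Tr\big(V(J)-V(J_0)\big)-2\sum_js_j=\int\ln\frac{\mu_0'}{\mu'}\,d\rho+\sum_{\lambda}F(\lambda).
\label{sumrule}
\ee
Here $\mu,\mu_0$ are the spectral measures of $J,J_0$, and $\lambda$ runs over the eigenvalues outside $[-2,2]$. Up to a constant, the integral is the relative entropy of $\rho$ with respect to $\mu$.

Suppose a half-line matrix has $a,s$ bounded, and \eq{sumrule} is bounded above along a sequence of its truncations (entries beyond some index are made free). Lower semicontinuity of entropy gives $\mu'>0$ almost everywhere on $[-2,2]$. Since $F>0$ outside, the truncations have boundedly many eigenvalues outside any neighborhood of $[-2,2]$, so the essential spectrum is $[-2,2]$. By the Denisov--Rakhmanov theorem \cite{denisov}, these two properties imply $a_j,s_j\to0$.

Now compare our minimizer with the matrix made free on $[1,L]$. This bounds \eq{sumrule} for the truncations of its right half. So $a_j,s_j\to0$ as $j\to+\infty$, and similarly as $j\to-\infty$.

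Let $J^L$ equal $J$ on $[-L,L]$ and be free elsewhere. The same comparison now gives $\limsup\Lambda(J^L)\le0$. Choose $L_i\to\infty$ with $\Lambda(J^{L_i})\le2^{-i}$, and place these blocks along a half-line, separated by long free stretches. By the previous paragraph the entries $a,s$ of the resulting matrix tend to zero. Hence $J=J_0$. \done

\subsection{Minimizers in the continuum}

Call $u\in C^{l-1}$ a {\it $\theta$-minimizer} if $\Delta H_l(u;\varphi)\ge\frac\theta2\int\varphi$ for all $\varphi\in C_c^\infty$. It solves $R_{l+1}[u]=\theta/2$ weakly. By bootstrapping, it is smooth, and local $C^{l-1}$ bounds imply local bounds on all derivatives.

For $f\in C_c^\infty(\R)$, let $t(E)$ be the transmission coefficient and $-e_m$ the bound states of $-d^2/d\xi^2+f$. The Zakharov--Faddeev trace formulas \cite{zf} are
\be
H_i(f)=\frac1\pi\int_0^\infty E^{i+\frac12}\ln|t(E)|^{-2}dE+2\sum_m\int_0^{e_m}(-e)^i\sqrt e\,de .
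\label{ZF}
\ee
For a real constant $c$, \eq{GD} gives $P_{c+f}(\zeta)=(1+c/\zeta)^{-1/2}P_f(\zeta+c)$. Extracting the coefficient of $\zeta^{-l-1}$, we get
$$
R_{l+1}[c+f]-R_{l+1}[c]=\sum_{i=0}^ld_iR_{i+1}[f],\qquad \sum_id_iE^i=h_c(E+c),\qquad h_c(E)=\sum_{i=0}^lc_ic^iE^{l-i}.
$$
The $c_i$ are the moments of the arcsine law on $[0,1]$, and $\sum_{i=0}^lx^iy^{l-i}\ge\frac12x^l$ for even $l$. Hence $h_c\ge\frac12c_lc^l$ on $\R$. Comparing with \eq{ZF} for $i=0$, we obtain
\be
{\cal E}_c(f):=\Delta H_l(c;f)-R_{l+1}[c]\int f=\sum_id_iH_i(f)\ \ge\ \frac{c_l}8\,c^l\int f^2 .
\label{coerc}
\ee

We also need the inverse-square potentials. For $u=g/\xi^2$, \eq{lenard} gives
\be
R_i=c_i\,\xi^{-2i}\prod_{m=0}^{i-1}\big(g-m(m+1)\big).
\label{bessel}
\ee

\noindent{\bf Lemma 3.} {\it {\rm(a)} For $\theta\ge0$, a $\theta$-minimizer on $\R$ that is bounded in $C^{l-1}$ equals the constant $\bar u(\theta)$.

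{\rm(b)} For every $C_1$ there is $\delta_0>0$ with the following property. Let $u$ be a $0$-minimizer on $(0,\infty)$ with $|u^{(i)}|\le C_1\xi^{-i-2}$ for $i\le l-1$. If $|\xi^2u-l(l+1)|\le\delta_0$ on $(0,\xi_*]$, then $u=l(l+1)/\xi^2$ there.}

\noindent{\it Proof.} (a) Let $\chi$ equal $1$ on $[-T,T]$ and fall smoothly to zero within unit distance.

Suppose $\theta>0$, and put $c=\bar u(\theta)$, $f=u-c$. Comparing $u$ with $u-\chi f$ bounds ${\cal E}_c(\chi f)$ by a constant times the $C^l$ norm of $f$ near $\pm T$. By \eq{coerc}, $f\in L^2$. So $f$ tends to zero at infinity with its derivatives, and the same bound gives $f=0$.

Suppose $\theta=0$. The comparison gives $H_l(\chi u)\le C$. Add \eq{coerc} for the pairs $(c,\chi(u-c))$ and $(-c,\chi(u+c))$, with $0<c<1$. The terms containing $\int u$ cancel up to $O(1)$, which leaves
$$
c^l\int_{-T}^Tu^2\le C+Cc^{l+2}T .
$$
Thus $u^2$ has mean zero, and $u$ tends to zero with all its derivatives along some sequence of points.

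Since $R_{l+1}=0$, \eq{lenard} shows that the left side of \eq{GD}, evaluated on the finite sum $P=\sum_{i\le l}R_i(-\zeta)^{-i}$, does not depend on $\xi$. Along our sequence it tends to $\zeta$. So this $P$ satisfies \eq{GD} exactly. For large $\zeta>0$, the functions $\sqrt P\exp(\pm\sqrt\zeta\int d\xi/P)$ solve $\psi''=(u+\zeta)\psi$ and decay at $\mp\infty$. Hence $P/2\sqrt\zeta$ is the diagonal Green function. It is the Stieltjes transform of a positive measure, so it is $O(1/|\zeta|)$ as $\zeta\to0$ along the imaginary axis. This forces $R_1=\dots=R_l=0$, that is, $u=0$.

(b) By scaling and regularity, $u^{(i)}=O(\xi^{-i-2})$ for every $i$. Letting $\xi\to\infty$, we see again that the finite sum $P$ satisfies \eq{GD}. At a root $\zeta_m$ of $P$ we thus have $P_\xi^2=4\zeta_m$.

For $u=l(l+1)/\xi^2$ there are $l$ nonzero roots, by \eq{bessel}. They are simple, because $P$ is then a function of $\xi^2\zeta$ and $P_\xi\ne0$. For small $\delta_0$, interpolation shows that our $u$ has, on $(0,\xi_*]$, $l$ simple roots $\zeta_m(\xi)$ of size comparable to $\xi^{-2}$.

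We now use Dubrovin's equations \cite{dubrovin}. Put $k_m=\frac12P_\xi(\xi,\zeta_m)$, so that $k_m^2=\zeta_m$ and $k_m'=-1/P_\zeta(\xi,\zeta_m)$. The residue theorem for $\zeta^{-i}/P$ gives
$$
\frac d{d\xi}\sum_mk_m^{1-2i}=(2i-1)\sum_m\frac{\zeta_m^{-i}}{P_\zeta(\xi,\zeta_m)}=\delta_{i1},\qquad1\le i\le l .
$$
The integration constants vanish, since $1/k_m=O(\xi)$ as $\xi\to0$. Therefore the numbers $t_m=1/(\xi k_m)$ satisfy $\sum_mt_m^{2i-1}=\delta_{i1}$. The Jacobian of this system is a nonzero Vandermonde determinant, so the $t_m$ are constant. Then $u=2\sum_m\zeta_m=g/\xi^2$. Finally, $R_{l+1}=0$ and \eq{bessel} give $g=l(l+1)$. \done

\section{Statistics of the branchings}

\subsection{A typical tree is almost a minimizer}

For any deterministic shift of the coordinates $(a,s)$ or $(q,s)$ we have ${\bf E}\,e^{-\beta n\Delta\cH/2}=1$. Components of a shift outside the index range are ignored. Hence
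\be
{\bf P}(n\Delta\cH<-T)\le e^{-\beta T/2}.
\label{markov}
\ee

We apply this to a countable family of shifts. Fix a sequence $\varphi_i$ dense in $C_c^\infty(\R)$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For a dyadic integer interval $I=[j,j+r)$, let $p_I$ solve $\nabla^lp_I={\bf 1}_I$ and vanish to the left of $I$. For a dyadic $L\ge r$ put
$$
\alpha=\frac{L^{-l-1}}r\Big(\frac rL\Big)^{1/4},\qquad \psi_{I,L}=\alpha\,\chi\Big(\frac{\cdot-j}L\Big)p_I,\qquad T(L,j)=\Big(\frac NL\Big)^{2l+2}+\Big(\frac jL\Big)^{1/2}.
$$

Let $J^\rho$ be the Jacobi matrix of $\rho$. For $K\ge1$, let $\Omega_n(K)$ be the event on which the following four conditions hold.

\begin{itemize}
\item[(i)] $\|J\|\le3$, all eigenvalue gaps exceed $n^{-6}$, and all spectral weights exceed $e^{-\sqrt N}$. The entries of $J$ with index at most $1/\delta_n$ are within $\delta_n$ of those of $J^\rho$.
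\item[(ii)] $n\Delta\cH\ge-i\sqrt n$ for the $i$-th finitely supported rational shift of $(a,s)$, translated by any $j\in[1,n]$.
\item[(iii)] $n\Delta\cH\ge-i\,T(L,j_0)$ for the shift by $\varphi_i$ at $(j_0,L)$. Here $L\le N/K$ is dyadic and $j_0\in L\Z_{\ge0}$.
\item[(iv)] $n\Delta\cH\ge-T(L,j)(L/r)^{1/2}$ for the shifts $\pm\psi_{I,L}$ of $s$ at fixed $q$, and, when $r=1$, for the shifts $\pm\alpha$ of $q_j$. Here $r\le L\le N/K$ and $j\ge0$.
\end{itemize}

Condition (i) has probability tending to one if $\delta_n\to0$ slowly enough. Indeed, the empirical measure converges to $\rho$ and the extreme eigenvalues converge to $\pm2$ \cite{bg}. So the moments of the spectral measure converge, and hence so does each entry of $J$. The bound on the Dirichlet weights is elementary.

For the gaps, consider one unordered eigenvalue given the others. Its density is proportional to $|p|^\beta e^{-\beta nV/2}$, with $p$ a polynomial of degree $n-1$. On a subinterval of $[-3,3]$ of length $1/n$ the exponential varies by a bounded factor. By Markov's polynomial inequality, $|p|$ exceeds half its maximum there on a length $c/n^3$. So the density is at most $Cn^3$, and a union bound over pairs applies.

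Summing \eq{markov} over the shifts in (ii)--(iv) gives
\be
\limsup_{n\to\infty}{\bf P}\big(\Omega_n(K)^c\big)\le Ce^{-cK^{2l+2}} .
\label{good}
\ee

The next arguments are deterministic. They concern sequences $J\in\Omega_n(K)$ with $n\to\infty$, where $K$ may depend on $n$.

Increasing $s_j$ by one at fixed $a$ changes $\cH$ by at most $Cb_j^2-1$ for $j\le n/2$. So (ii) gives $b_j\ge c$ for these $j$. If $j\to\infty$ and $j/n\to0$, every local limit of $J$ around $j$ satisfies the hypothesis of Lemma 2, by (ii) and \eq{incr}. Thus
\be
\nu_j:=\max\Big(|q_j|^{\frac1{l+1}},\ \max_{i\le l-1}|\nabla^is_j|^{\frac1{i+2}}\Big)\to0\qquad\text{when } j\to\infty,\ j/n\to0 .
\label{small}
\ee
The quantity $\nu_j$ is the inverse local length scale of the tree.

\noindent{\bf Lemma 4.} {\it Let $L\le N/K$ be dyadic, $L\to\infty$, and $j_0\in L\Z_{\ge0}$. Let either $j_0=0$ and ${\cal O}=(0,\infty)$, or $j_0/L\to\infty$ and ${\cal O}=\R$. Suppose that $L\nu_j$ and
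$$
\theta_j=\frac jL\Big(\frac LN\Big)^{2l+3}
$$
are bounded for $\xi$ in compact subsets of ${\cal O}$. Then a subsequence of $J$ converges at $(j_0,L)$ to some $u\in C^{l-1}({\cal O})$. If also $N/L\to\infty$ and $\theta_{j_0}\to\theta$, then $u$ is a $\theta$-minimizer.}

\noindent{\it Proof.} Work on a compact subset of ${\cal O}$. There $j/n\le CL^{-2l-2}$ and $T(L,j)\le C(N/L)^{2l+2}$. With the convolutions of Lemma 1(a), put
$$
Y=By+Cq,\qquad Z=(\nabla C)^*\nabla y+Aq .
$$
Both are $O(L^{-l-1})$.

For $\psi=\psi_{I,L}$ we have $\nabla^i\psi=O(\alpha rL^{l-1-i})$ for $i\le l-1$, on a support of length $O(L)$. Also $\nabla^l\psi=\alpha{\bf 1}_I+g$, where $g=O(\alpha r/L)$ and $\nabla g=O(\alpha r/L^2)$. Summation by parts gives $\langle g,\nabla Y\rangle=O(\alpha rL^{-l-2})$. The same bound holds for $\Delta{\cal N}$, by Lemma 1(b), and for the source term in \eq{incr}. Therefore
$$
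\Delta\cH=\pm\alpha\,(Y_{j+r}-Y_j)+O(\alpha^2r+\alpha rL^{-l-2}).
$$
Similarly, the shift of $q_j$ gives $\Delta\cH=\pm\alpha Z_j+O(\alpha^2+\alpha L^{-l-3})$. Condition (iv), with both signs, yields
$$
|Y_{j+r}-Y_j|=O\big(L^{-l-1}(r/L)^{1/4}\big),\qquad |Z_j|=O(L^{-l-5/4}).
$$
The first bound extends to all intervals of length at most $L$ by dyadic decomposition.

The convolution $(y,q)\mapsto(Y,Z)$ has the same determinant as the symbol in Lemma 1(a). So it has an inverse with exponentially decaying kernel. At frequency zero it is diagonal. Apply the inverse after cutting $(y,q)$ off outside a slightly larger compact set. We find that $L^{l+1}y$ is uniformly H\"older in $\xi$ and that $L^{l+1}q\to0$. The Arzel\`a--Ascoli theorem gives \eq{conv}.

For the last claim, multiply (iii) by $(L/N)^{2l+3}$ and use \eq{incr} and Lemma 1(c). The left side tends to $\Delta H_l(u;\varphi_i)-\frac\theta2\int\varphi_i$, and the right side tends to zero. \done

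\subsection{The profile of the tree}

Put $M=2\lfloor N^2\rfloor$. Then $N\ll M\ll n$.

\noindent{\bf Lemma 5.} {\it {\rm(a)} There is $C_0$ such that, for all large $n$, all $K\ge1$ and all $J\in\Omega_n(K)$,
$$
\nu_j\le C_0\,\kappa_j,\qquad\kappa_j=\frac1j+\Big(\frac jn\Big)^{\frac1{2l+2}}+\frac KN,\qquad j\le2M .
$$

{\rm(b)} If $L\to\infty$ and $LK/N\to0$, then $J$ converges at $(0,L)$ to $l(l+1)/\xi^2$.

{\rm(c)} If $j_0\le M$, $j_0/(K^{2l+2}N)\to\infty$ and $L=N\bar u(j_0/N)^{-1/2}$, then $J$ converges at $(j_0,L)$ to the constant $1$.}

\noindent{\it Proof.} Whenever we use Lemma 4, we round $L$ to a dyadic number and the center to $L\Z$, and pass to a subsequence.

(a) Put $\tilde\kappa_j=\kappa_j+1/(3M-j)$, and suppose that $\max_{j<3M}\nu_j/\tilde\kappa_j\to\infty$. Let $j_*$ attain the maximum. Since $\nu$ is bounded, $\tilde\kappa_{j_*}\to0$. So $j_*\to\infty$, and $\nu_{j_*}\to0$ by \eq{small}.

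Choose $L$ with $1\le L\nu_{j_*}<2$. Then $L\to\infty$ and $L\tilde\kappa_{j_*}\to0$. In particular $L$ is much smaller than $j_*$, $3M-j_*$ and $N/K$, and $\theta_{j_*}\to0$. On windows of length $O(L)$ about $j_*$ we have $\tilde\kappa_j/\tilde\kappa_{j_*}\to1$, so $L\nu_j\le2+o(1)$. Lemma 4 produces a bounded $0$-minimizer on $\R$. It is nonzero because $L\nu_{j_*}\ge1$, which contradicts Lemma 3(a).

(b) The density of $\rho$ is $(2-\lambda)^{l+1/2}(2+\lambda)^{1/2}$ times a positive analytic function. For such weights the recurrence coefficients satisfy \cite{kmvv}
$$
b_j^\rho=1-\frac{l(l+1)}{4j^2}+O(j^{-3}).
$$
Let $\eta_j=|4j^2s_j+l(l+1)|$. Take $0<\delta\le\delta_0$, where $\delta_0$ corresponds in Lemma 3(b) to the bound in (a). Choose $j_1$ such that $\eta_j\le\delta/2$ for $J^\rho$ and all $j\ge j_1$. Let $j_*$ be the first $j\ge j_1$ with $\eta_j>\delta$ for $J$. By (i), $j_*\to\infty$.

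Suppose that $j_*K/N\to0$ along a subsequence. By (a) and Lemma 4 at the scale $j_*$, we get a $0$-minimizer on $(0,\infty)$. For it, $|\xi^2u-l(l+1)|$ is at most $\delta$ on $(0,1]$ and equals $\delta$ at $1$. This contradicts Lemma 3(b). So $j_*/L\to\infty$, and every limit at $(0,L)$ satisfies $|\xi^2u-l(l+1)|\le\delta$ everywhere. As $\delta$ is arbitrarily small, (b) follows.

(c) Here $L\to\infty$, $L\ll N/K$, $L\ll j_0$ and $\theta_{j_0}=2c_{l+1}$. Apply (a), Lemma 4 and Lemma 3(a). \done

Since Lemma 5 applies to arbitrary sequences, there is a constant $A_0$, independent of $K$, such that on $\Omega_n(K)$ for large $n$
\be
\begin{cases}
v_j\ge j^{-2}, & A_0\le j\le N/(A_0K),\\
N^2|v_j|\le CK^2, & N/(A_0K)\le j\le\min(A_0K^{2l+2}N,M),\\
N^2v_j\ge\frac12\bar u(j/N), & A_0K^{2l+2}N\le j\le M .
\end{cases}
\label{zones}
\ee

\subsection{The limit points}

Fix $K$. By Lemma 5(a) and Lemma 4 with $L$ comparable to $N/K$, every sequence $J\in\Omega_n(K)$ has a subsequence converging at $(0,N)$. Let ${\cal K}_K\subset C^{l-1}(0,\infty)$ be the compact set of all such limits. Its elements satisfy (B), since otherwise a diagonal sequence would contradict Lemma 5(b) or (c).

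By \eq{good}, the rescaled fields in \eq{conv} with $(j_0,L)=(0,N)$ are tight. Any limit law gives ${\cal K}_K$ probability at least $1-Ce^{-cK^{2l+2}}$. In particular it satisfies (B).

For finite $n$, property (G) holds exactly with $n\Delta\cH$ in place of $\Delta S$. By \eq{incr}, Lemma 1(c) and $N^{2l+3}=h_*n$, we have $n\Delta\cH\to\Delta S$ along converging sequences. Fatou's lemma gives (G) in the limit with ``$\ge$'' for $f\ge0$. The same inequality for $-\varphi$, together with $\Delta S(u-\varphi;\varphi)=-\Delta S(u;-\varphi)$, gives ``$\le$''.

Thus every limit law satisfies (G) and (B). This proves existence in Theorem 1.

\section{Uniqueness of the limiting tree}

For $I=[x_0,x_1]\subset(0,\infty)$, the {\it boundary data} of $u$ are the $2l$ numbers $u^{(i)}(x_0),u^{(i)}(x_1)$ with $i\le l-1$. We show that they determine the law inside $I$, and that two solutions cannot have very different boundary data.

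\subsection{The Markov property}

\noindent{\bf Lemma 6.} {\it The conditional law of $u|_I$ given the boundary data is the same for all laws satisfying {\rm(G)}.}

\noindent{\it Proof.} On $I$ write $u=p+f$, where $p$ is the polynomial of degree below $2l$ with the same boundary data. Let ${\cal V}_m\subset{\cal T}$ consist of the functions on $I$ with zero boundary data whose $l$-th derivative is constant on each of $2^m$ equal subintervals. Let $\pi_m$ be the projection onto ${\cal V}_m$, orthogonal for $\int\varphi^{(l)}\psi^{(l)}$. It extends to $f$ by integration by parts.

We have $\pi_mf\to f$ in $C^{l-1}$. Indeed, $(\pi_mf)^{(l-1)}$ is the piecewise linear interpolant of $f^{(l-1)}$, minus a correction that makes its first $l-1$ moments vanish. Those moments tend to zero, and the Riesz representers of the moment functionals converge uniformly to linearly independent functions. So the correction tends to zero.

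Let $\gamma$ be the Gaussian bridge with zero boundary data and formal density $\exp(-\frac\beta24^{-l-1}\int(f^{(l)})^2)$. Put $\Psi(u)=\exp(-\frac\beta2\int_I(U-xu/2))$. By (G), given $p$ and $f-\pi_mf$, the law of $\pi_mf$ is proportional to $\Psi(u)$ times the image of $\gamma$ under $\pi_m$.

Take an independent $f'$ with law $\gamma$, and put $u_m'=u-\pi_mf+\pi_mf'$. Then the law of $(u,u_m')$, weighted by $\Psi(u_m')$, is symmetric. Test this against bounded continuous functions of bounded support and let $m\to\infty$. The law of $(u,p+f')$, weighted by $\Psi(p+f')$, is therefore symmetric too. Given $p$ this is a product measure, so its two factors are proportional. Hence $f$ has conditional law proportional to $\Psi(p+f)\,\gamma(df)$. \done

\subsection{Fluctuations near the two ends}

Define the local length $r(x)=x$ near $0$ and $r(x)=\bar u(x)^{-1/2}$ near $\infty$. It tends to zero at both ends. Near each end use the distance $d(x,y)=|\int_x^ydt/r(t)|$.

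\noindent{\bf Lemma 7.} {\it Let $u_1,u_2$ be independent, with laws satisfying {\rm(G)} and {\rm(B)}. Then
$$
W(x)=\sum_{i<l}r(x)^{i+\frac12-l}\,\big|(u_1-u_2)^{(i)}(x)\big|
$$
is tight as $x\to0$ and as $x\to\infty$.}

\noindent{\it Proof.} Introduce a local coordinate $\xi$ with base point $\xi_0$. Near $0$ take $y=x\xi$ and $\xi_0=1$. Near $\infty$ take $y=x+r(x)\xi$ and $\xi_0=0$. By (B), $r(x)^2u_{1,2}(y)$ converges locally in $C^{l-1}$ to $l(l+1)/\xi^2$, respectively to $1$. Let ${\cal L}$ be the linearization of $R_{l+1}$ at this limit. It is a symmetric operator of order $2l$.

Near $\infty$, ${\cal L}$ has constant coefficients, and its symbol is positive by \eq{coerc}. So its Green function and all its derivatives decay like $e^{-\gamma_1|\xi|}$ for some $\gamma_1>0$.

Near $0$, ${\cal L}$ is an Euler operator. Take the variational derivative of $\int R_{l+1}R_m'=0$ at a solution of $R_{l+1}=0$. It gives ${\cal L}R_m'=0$. By \eq{bessel}, the numbers $-3,-5,\dots,-2l-1$ are therefore indicial exponents. By symmetry the others are $2l+2,\dots,4l$. So the $m$-th derivative of the Green function is $O(\xi^{l-\frac12-m}e^{-\gamma_1|\ln\xi|})$, with $\gamma_1=l+\frac52$.

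For $\Phi\in{\cal T}$, put $\varphi(y)=r(x)^{l-1/2}\Phi(\xi)$ and $(u_1-u_2)(y)=r(x)^{l-1/2}w(\xi)$. Taylor's formula and the homogeneity of $H_l$ give
\be
\Delta S(u_1;\varphi)+\Delta S(u_2;-\varphi)=\langle{\cal L}\Phi,w+\Phi\rangle+o(1)\sum_{i<l}\int_{{\rm supp}\,\Phi}|(w+\Phi)^{(i)}| .
\label{second}
\ee
Here $o(1)\to0$ almost surely as $x$ tends to the end. By (G) and Markov's inequality, the negative part of each term on the left has mean at most $2/\beta$.

For $i<l$, take for $\Phi$ the decaying solution of ${\cal L}\Phi=\delta^{(i)}_{\xi_0}$, cut off smoothly between distances $T$ and $T+1$ from $\xi_0$. Use \eq{second} for $\pm\Phi$ and sum over $i$. This gives
\be
W(x)\le X(x)+\big(Ce^{-\gamma_1T}+o(1)\big)\int_{d(x,y)\le T+2}W(y)\frac{dy}{r(y)},\qquad{\bf E}X(x)\le C_T ,
\label{gronwall}
\ee
with $C$ independent of $T$.

Take $\gamma=l+2$ near $0$ and $\gamma=\gamma_1/2$ near $\infty$. By (B), $W(y)=o(y^{-l-3/2})$ near $0$, and $W$ grows at most polynomially near $\infty$. So for any $x'$ the function $W(x)e^{-\gamma d(x',x)}$ is integrable against $dx/r(x)$ near the end.

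Multiply \eq{gronwall} by $e^{-\gamma d(x',x)}$. Integrate over the random neighborhood of the end in which $o(1)\le e^{-\gamma_1T}$. Since $\gamma<\gamma_1$, for large $T$ the last term contributes at most half of the left side, plus a boundary term. That term is bounded by a finite random variable independent of $x'$. So the weighted integral of $W$ is tight in $x'$. Inserting this in \eq{gronwall} at $x=x'$ proves the lemma. \done

\subsection{Proof of uniqueness}

Suppose that two different laws satisfy (G) and (B). Both properties pass to the normalized positive and negative parts of their difference. So we may assume that the two laws ${\bf P}_1,{\bf P}_2$ are mutually singular.

Let $x_0\to0$ and $x_1\to\infty$. Let $\sigma(u)\in\R^{2l}$ be the boundary data, normalized as in Lemma 7. The restrictions of the two laws to $[x_0,x_1]$ become singular in the limit. By Lemma 6 there are sets ${\cal B}\subset\R^{2l}$, depending on $x_0,x_1$, with
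$$
{\bf P}_1(\sigma\in{\cal B})\to0,\qquad{\bf P}_2(\sigma\notin{\cal B})\to0 .
$$

Fix $z\in\R^{2l}$. Choose $\varphi$ with $\sigma(\varphi)=z$, as a sum of two fixed smooth bumps rescaled at $x_0$ and $x_1$ as in \eq{second}. With $u_1=u_2=u$, \eq{second} shows that $\Delta S(u;\varphi)+\Delta S(u;-\varphi)$ stays bounded. Each term is bounded below in probability, so each is tight. By (G),
$$
{\bf P}_1\big(\sigma+z\in{\cal B},\ \Delta S(u;\varphi)\le T\big)\le e^{\beta T/2}\,{\bf P}_1(\sigma\in{\cal B}).
$$
Hence ${\bf P}_1(\sigma+z\in{\cal B})\to0$, and likewise ${\bf P}_2(\sigma+z\notin{\cal B})\to0$.

Integrate over $|z|\le2R$. The volume of ${\cal B}$ in the ball of radius $2R$ about $\sigma(u_1)$ tends to zero in probability. So does the volume of its complement in the ball of radius $2R$ about $\sigma(u_2)$. By Lemma 7, for large $R$ these two balls share a ball of radius $R$ with probability at least $\frac12$. This is a contradiction.

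Theorem 1 is proved, and with it the convergence $u_n\to u$ in Theorem 2. \done

\section{Spectrum of the transfer matrix}

\subsection{Convergence of the eigenvalues}

Fix $K$, and let $J\in\Omega_n(K)$ converge at $(0,N)$ to $u$. We show that $N^2(2-\lambda_i)\to E_i(u)$. Together with \eq{good}, this gives the joint convergence in Theorem 2. The quadratic form is
\be
N^2\langle f,(2-J)f\rangle=N^2\sum_jb_j(\nabla f_j)^2+N^2\sum_jv_jf_j^2 .
\label{form}
\ee

{\it The root.} Let $g_j>0$ be the value at $2$ of the orthonormal polynomial of $\rho$ of degree $j-1$. Testing the Christoffel function with the Chebyshev polynomial of the second kind gives $\sum_{i\le j}g_i^2\ge cj^2$. So $g$ is unbounded, and there is $j_1\ge A_0$ with $g_{j_1+1}>g_{j_1}$.

Keep in \eq{form} only the sites and bonds inside $[1,j_1]$. For $J^\rho$, the matrix of this form maps the positive vector $g$ to a nonzero nonnegative vector. By Perron--Frobenius it is positive definite. By (i) the same holds for $J$, uniformly for large $n$. Combining this with \eq{zones}, we see that for $f$ supported in $[1,M]$ the form \eq{form} is at least
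$$
cN^2\sum_j(\nabla f_j)^2+c\sum_j\big[(N/j)^2+\bar u(j/N)\big]f_j^2-C_K\sum_jf_j^2 .
$$

Unit vectors of bounded energy, viewed as functions $\sqrt Nf_{\lceil Nx\rceil}$, are therefore precompact in $L^2(0,\infty)$. Their limits lie in the form domain of $-d^2/dx^2+u$. By Fatou's lemma the energy of a limit is at most the lower limit of the energies. Conversely, \eq{form} converges on samples of $C_c^\infty$ functions. By the min--max principle, the eigenvalues of $N^2(2-J)$ restricted to $[1,M]$ converge to the $E_i(u)$.

{\it The far generations.} Let $J'$ be the restriction of $J$ to $j>M/2$. We claim that for every $R$, eventually $J'\le2-R/N^2$. Otherwise let $f>0$ be its top unit eigenvector, with eigenvalue $\lambda'>2-R/N^2$, extended by zero. By \eq{zones},
$$
b_j\nabla f_j-b_{j-1}\nabla f_{j-1}\ge N^{-2}f_j,\qquad M/2<j\le M .
$$
So $f$ grows by a factor $e^{cM/N}$ across this range, and $f_{M/2+1}\le e^{-cN}$. Hence $\|(J-\lambda')f\|\le3e^{-cN}$. By the gap bound in (i), $f$ is within $Cn^6e^{-cN}$ of a unit eigenvector of $J$. Since $f_1=0$, this contradicts the bound on the spectral weights in (i).

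Finally, take a smooth partition $\chi_1^2+\chi_2^2=1$ that varies only inside $(M/2,M)$. The form \eq{form} at $f$ differs from the sum of its values at $\chi_1f$ and $\chi_2f$ by $O(N^2/M^2)\|f\|^2$. So for each fixed $i$, the $i$-th eigenvalues of $N^2(2-J)$ and of its restriction to $[1,M]$ have the same limit.

\subsection{The tail of the largest eigenvalue}

By \eq{zones}, every $u\in{\cal K}_K$ satisfies $u\ge-CK^2$, and so $E_1\ge-CK^2$. The complement of ${\cal K}_K$ has probability at most $Ce^{-cK^{2l+2}}$. This proves \eq{tail}.

Now evaluate the quadratic form of \eq{conj} on a normalized bump of width $a^{-1/2}$ at $x=1$. The result is a Gaussian variable with mean $O(a)$ and variance of order $a^{1/2}$. So, for large $a$, the lowest eigenvalue of \eq{conj} lies below $-a$ with probability at least $e^{-Ca^{3/2}}$. Since $l+1\ge3$, this is incompatible with \eq{tail} after any shift and positive rescaling. Theorem 2 is proved. \done

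\section{Conclusion}

For the potentials considered here, the edge of the spectrum is governed by the first $n^{1/(2l+3)}$ generations of the random super tree. Their branchings form a random field with weight $e^{-\beta S/2}$. Setting $l=0$ in \eq{action} formally gives $\exp(-\frac\beta8\int(u-x)^2)$, which is the stochastic Airy operator. For $l\ge2$ one obtains \eq{conj}, up to constants, by dropping all derivatives from $S$ and expanding to second order around $\bar u$. This explains why the conjecture fails: the derivative terms have the same scaling dimension as the terms that are kept.

Several questions remain open. We have not treated non-polynomial or multi-cut potentials. Nor have we treated double scaling limits, in which one expects lower KdV Hamiltonians to be added to $S$. We also expect that the exponent $l+1$ in \eq{tail} can be improved to $l+\frac32$.

\end{document}
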